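# A Short Proof that D-separation Determines the Entailed Zero Partial Correlations of Linear Models with Correlated Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Spirtes, Richardson, Meek, Scheines and Glymour (1996) proved that a linear model with correlated errors entails $\rho_{xy.\mathbf Z}=0$ exactly when $x$ and $y$ are d-separated given $\mathbf Z$ in an associated directed graph. This paper gives a short proof of both directions from elementary linear algebra, without assuming the corresponding theorem for uncorrelated errors. The model may be recursive or non-recursive. The assumptions are the usual ones: the equations have a unique solution, the error covariance matrix is positive definite, and the only other constraints are the zeros specified by the graph. The proof writes the partial covariance as one entry of $(I-N)^{-1}$, where $N$ is a weighted adjacency matrix for the "Bayes-ball" test of d-separation.

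---

Consider a linear structural equation model (SEM) L with graph $G$,

$$X=BX+\varepsilon,\qquad \operatorname{cov}(\varepsilon)=\Omega .$$

The coefficient $b_{vu}$ is free if $u\to v$ is in $G$. The error covariance $\omega_{uv}$ is free if $u\leftrightarrow v$ is in $G$, and the error variances $\omega_{vv}$ are free. All other entries are zero. Parameter values are **admissible** if $I-B$ is invertible and $\Omega$ is positive definite. L **linearly entails** that a partial correlation is zero if it is zero at all admissible values. Let **Transform($G$)** be the directed graph in which each $u\leftrightarrow v$ is replaced by $u\leftarrow T_{uv}\to v$, with $T_{uv}$ a new vertex. The main result of Spirtes et al. (1996), their Theorems 2 and 3, is that d-separation in Transform($G$) characterizes the zero partial correlations that L linearly entails. The remaining terminology is in the Appendix.

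Their proof is a reduction to the theorem for uncorrelated errors in Spirtes (1995). Because Transform($G$) need not reproduce every covariance matrix of L, they build a second latent variable model and transfer d-connecting paths between the two graphs. For acyclic graphs, Asiaee et al. (2026) give a much shorter reduction: Transform($G$) reproduces an open set of parameter values, and a polynomial identity covers the rest. Both reductions leave the case of uncorrelated errors, in both directions, to be proved elsewhere. Koster (1999) proved directly that separation implies a zero partial correlation. Zhao (2024) obtains that direction by marginalizing the graph and examining the inverse covariance matrix. For directed acyclic graphs, Marchetti and Wermuth (2009) relate d-separation to zero patterns produced by partial inversion of matrices.

The proof below is simpler in that a single identity gives both directions and includes uncorrelated errors as a special case. It needs no auxiliary latent variable model, marginalized graph, moral graph, density, or parameterization fitted to a particular path. The only results it takes for granted are the Cayley–Hamilton theorem, Cramer's rule, the geometric series, and the fact that the zeros of a non-zero polynomial have measure zero.

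Several ingredients are old. The moves defined below are those of Shachter's (1998) Bayes-ball, which follows the reachability algorithm of Geiger et al. (1989). Lemma 1 is the known equivalence of connecting walks and connecting paths (see Peña 2020, Lemma 4, or Zhao 2024, Proposition 6), and is proved here in full. Summing products of weights along paths is due to Wright (1934), and the measure zero argument is familiar from Spirtes et al. (1993). The equations in Lemma 2 are a form of the standard augmented system for least squares. What I believe to be new is reading those equations as the Bayes-ball moves, and using a formally negative variance to rule out cancellation.

Fix distinct vertices $x,y$ of $G$ and a set of vertices $\mathbf Z$ containing neither. Give every vertex $v$ a **state** $v^\uparrow$, and give every $v\notin\mathbf Z$ a second state $v^\downarrow$. The **moves** between states, and their **weights**, are listed in Table 1. An edge is crossed from $u^\uparrow$ if it has an arrowhead at $u$, and from $u^\downarrow$ if it has a tail at $u$.

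| Edge crossed from $u$ to $v$ | Move and weight if $v\notin\mathbf Z$ | Move and weight if $v\in\mathbf Z$ |
|---|---|---|
| $u\leftarrow v$ | $u^\uparrow\Rightarrow v^\uparrow$, weight $b_{uv}$ | none |
| $u\to v$, with $u\notin\mathbf Z$ | $u^\downarrow\Rightarrow v^\downarrow$, weight $b_{vu}$ | $u^\downarrow\Rightarrow v^\uparrow$, weight $-b_{vu}/\omega_{vv}$ |
| $u\leftrightarrow v$ | $u^\uparrow\Rightarrow v^\downarrow$, weight $\omega_{vu}$ | $u^\uparrow\Rightarrow v^\uparrow$, weight $-\omega_{vu}/\omega_{vv}$ |
| no edge (a turn at $v$) | $v^\uparrow\Rightarrow v^\downarrow$, weight $\omega_{vv}$ | none |

**Table 1**

There is at most one move from any state to any other. Let $N$ be the matrix whose entry $N[q,p]$ is the weight of the move $p\Rightarrow q$, or zero if there is no such move. A **route** is a sequence of consecutive moves from $x^\uparrow$ to $y^\downarrow$. For example, if $G$ is $x\to z\leftrightarrow y$ and $\mathbf Z=\{z\}$, then $x^\uparrow\Rightarrow x^\downarrow\Rightarrow z^\uparrow\Rightarrow y^\downarrow$ is a route. The other routes first go around the loop $x^\uparrow\Rightarrow x^\downarrow\Rightarrow z^\uparrow\Rightarrow x^\uparrow$ one or more times.

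**Lemma 1:** There is a route if and only if $x$ and $y$ are d-connected given $\mathbf Z$ in Transform($G$).

**Proof.** Call a walk in $G$ from $x$ to $y$ **open** if every non-collider on it is outside $\mathbf Z$ and every collider on it is an ancestor of $\mathbf Z$. D-connection in Transform($G$) means that $G$ has an open path (see the Appendix).

Suppose there is an open path. We follow it, reaching at each vertex the state needed to cross the next edge, and finally reaching $y^\downarrow$. At $x$ both states are available, by a turn. On crossing an edge to the next vertex $v$, there are three cases.

(i) The edge has a tail at $v$. Then $v\notin\mathbf Z$, we arrive at $v^\uparrow$, and a turn also gives $v^\downarrow$.

(ii) The edge has an arrowhead at $v$, and $v$ is a non-collider or is $y$. Then $v\notin \mathbf Z$ and we arrive at $v^\downarrow$, as needed.

(iii) The vertex $v$ is a collider, so we need $v^\uparrow$. If $v\in\mathbf Z$, we arrive there. Otherwise we arrive at $v^\downarrow$, descend a shortest directed path from $v$ to $\mathbf Z$ to reach some $z^\uparrow$, and climb back along it to $v^\uparrow$.

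Conversely, the edges crossed by a route form a walk from $x$ to $y$. By Table 1, a vertex in $\mathbf Z$ is entered and left only through arrowheads. A vertex outside $\mathbf Z$ that is entered through an arrowhead is left through a tail. So the walk is open.

Take a shortest open walk $v_0,\dots,v_k$, and suppose that $v_i=v_j=v$ with $i<j$. Delete the part between these two occurrences. Only the merged occurrence of $v$ needs checking, and only if it is not an endpoint. If it is a non-collider, then one of its two edges has a tail at $v$, so $v_i$ or $v_j$ was a non-collider and $v\notin\mathbf Z$. If it is a collider, follow the old walk from $v_i$ for as long as the edges point forward. This stops no later than $v_j$, at a collider of the old walk that is a descendant of $v$. So $v$ is an ancestor of $\mathbf Z$. In every case the shorter walk is open, which is a contradiction. Hence the shortest open walk is a path. ∴

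**Lemma 2:** At all admissible parameter values, $I-N$ is invertible, and the partial covariance of $X_x$ and $X_y$ given $\mathbf Z$ is

$$\sigma_{xy.\mathbf Z}=(I-N)^{-1}[y^\downarrow,x^\uparrow].$$

**Proof.** Let $R=r^{\mathsf T}X$ be the residual of $X_x$ after linear regression on the variables in $\mathbf Z$. For $v\notin \mathbf Z$ we have $r_v=\delta_{vx}$, which is 1 if $v=x$ and 0 otherwise. Define $a$ by $(I-B)^{\mathsf T}a=r$, so that $R=a^{\mathsf T}\varepsilon$. Let $c_v=\operatorname{cov}(X_v,R)$, so that $c_y=\sigma_{xy.\mathbf Z}$. Then

$$(I-B)c=\Omega a,\qquad \big((I-B)^{\mathsf T}a\big)_v=\delta_{vx}\ \ (v\notin\mathbf Z),\qquad c_v=0\ \ (v\in\mathbf Z).\tag{1}$$

The first equation comes from taking the covariance of $(I-B)X=\varepsilon$ with $R$. The last holds because a residual is uncorrelated with the regressors. With $c_v=0$ on $\mathbf Z$, the first two equations are equivalent to

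$$
\begin{aligned}
a_v&=\delta_{vx}+\sum_{u\leftarrow v}b_{uv}a_u &&(v\notin\mathbf Z),\\
c_v&=\omega_{vv}a_v+\sum_{u\to v,\ u\notin\mathbf Z}b_{vu}c_u+\sum_{u\leftrightarrow v}\omega_{vu}a_u &&(v\notin\mathbf Z),\\
a_v&=-\frac1{\omega_{vv}}\Big(\sum_{u\to v,\ u\notin\mathbf Z}b_{vu}c_u+\sum_{u\leftrightarrow v}\omega_{vu}a_u\Big)&&(v\in\mathbf Z),
\end{aligned}\tag{2}
$$

where each sum is over $u$. Put $s[v^\uparrow]=a_v$ and $s[v^\downarrow]=c_v$, and let $e$ be the unit vector at $x^\uparrow$. By Table 1, (2) says exactly that $s=e+Ns$.

It remains to show that $I-N$ is invertible. A solution of $s=Ns$ gives vectors $a,c$ satisfying (1) with $0$ in place of $\delta_{vx}$. For these,

$$a^{\mathsf T}\Omega a=a^{\mathsf T}(I-B)c=\sum_v\big((I-B)^{\mathsf T}a\big)_v\,c_v=0,$$

because each term has a zero factor. Since $\Omega$ is positive definite, $a=0$. Then $(I-B)c=0$, so $c=0$. ∴

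**Theorem 1:** If $x$ and $y$ are d-separated given $\mathbf Z$ in Transform($G$), then $\rho_{xy.\mathbf Z}=0$ at all admissible parameter values of L.

**Proof.** By Lemma 1 there is no route, so $N^k[y^\downarrow,x^\uparrow]=0$ for every $k\ge0$. By the Cayley–Hamilton theorem, $(I-N)^{-1}$ is a polynomial in $N$. Lemma 2 now gives $\sigma_{xy.\mathbf Z}=0$. ∴

**Theorem 2:** If $x$ and $y$ are d-connected given $\mathbf Z$ in Transform($G$), then $\rho_{xy.\mathbf Z}\ne0$ at almost all admissible parameter values of L. In particular, L does not linearly entail that $\rho_{xy.\mathbf Z}=0$.

**Proof.** Let $\theta$ be the vector of free parameters, and let $F(\theta)=(I-N)^{-1}[y^\downarrow,x^\uparrow]$. This is defined for any real $\theta$, admissible or not, such that $\omega_{zz}\neq0$ for all $z\in\mathbf Z$ and $I-N$ is invertible. Clearing denominators in (2) and applying Cramer's rule gives $F=P/Q$, where $P$ and $Q$ are polynomials in $\theta$ and $Q\neq0$ wherever $F$ is defined.

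Now set $\omega_{zz}=-1$ for each $z\in\mathbf Z$, and set every other free parameter equal to $t$. Every weight in Table 1 becomes $t$. For small $t>0$ the geometric series converges, and

$$F=\sum_{k\ge0}N^k[y^\downarrow,x^\uparrow]=\sum_{k\ge 0}(\text{number of routes with }k\text{ moves})\,t^k .$$

By Lemma 1 this is positive. So $P$ is not the zero polynomial, and its zeros have measure zero. The admissible values form an open set, which is non-empty because it contains $B=0$, $\Omega=I$. On that set $\sigma_{xy.\mathbf Z}=P/Q$ by Lemma 2, and the result follows. ∴

The negative variances serve only to show that a polynomial is non-zero, and no distribution is associated with them. In the example $x\to z\leftrightarrow y$, Lemma 2 gives

$$\sigma_{xy.z}=\frac{-\,b_{zx}\,\omega_{xx}\,\omega_{yz}}{\omega_{zz}+b_{zx}^2\,\omega_{xx}} .$$

The substitution turns this into $t^3/(1-t^3)=t^3+t^6+\cdots$, with one term for each route.

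Only second moments were used, so both theorems hold for normal and non-normal errors alike. Theorem 1 also extends to positive semidefinite $\Omega$, wherever the partial correlation is defined. To see this, apply it to $\Omega+\eta I$ and let $\eta$ decrease to 0. The residual variance of any linear combination of the variables is a minimum, over regression coefficients, of variances that decrease to their values at $\eta=0$. It therefore converges to its own value at $\eta=0$, and by polarization so does $\sigma_{xy.\mathbf Z}$.

## Appendix

The graph $G$ has one vertex $v$ for each of the finitely many substantive variables $X_v$, whether measured or latent. Error terms are not drawn, and a double-headed arrow between $\varepsilon_u$ and $\varepsilon_v$ is written $u\leftrightarrow v$. Edges join distinct vertices. Any subset of $u\to v$, $u\leftarrow v$ and $u\leftrightarrow v$ may be present, and directed cycles are allowed. The edge $u\to v$ has a **tail** at $u$ and an **arrowhead** at $v$. The edge $u\leftrightarrow v$ has an arrowhead at each end.

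A **walk** is a sequence of vertices together with a specified edge joining each consecutive pair. A **path** is a walk with no repeated vertex. An occurrence of a vertex in the interior of a walk is a **collider** if both adjoining edges have arrowheads there, and a **non-collider** otherwise. If $u=v$ or there is a path $u\to\cdots\to v$, then $u$ is an **ancestor** of $v$ and $v$ is a **descendant** of $u$. An ancestor of $\mathbf Z$ is an ancestor of some member of $\mathbf Z$.

In a directed graph, $x$ and $y$ are **d-connected** given $\mathbf Z$ if some path between them has all its non-colliders outside $\mathbf Z$ and all its colliders ancestors of $\mathbf Z$. Otherwise they are **d-separated** given $\mathbf Z$.

A path from $x$ to $y$ in Transform($G$) can contain $T_{uv}$ only in the segment $u\leftarrow T_{uv}\to v$, where $T_{uv}$ is a non-collider outside $\mathbf Z$. This segment has arrowheads at $u$ and $v$, just as $u\leftrightarrow v$ does. No edge points into $T_{uv}$, so the ancestor relation among the original vertices is unchanged. Hence the d-connecting paths of Transform($G$) correspond exactly to the open paths of $G$.

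All variables are taken to have mean zero. The **partial covariance** $\sigma_{xy.\mathbf Z}$ is the covariance of the residuals of $X_x$ and $X_y$ after linear regression on the variables in $\mathbf Z$. Equivalently, it is the covariance of the first residual with $X_y$. The **partial correlation** $\rho_{xy.\mathbf Z}$ is the correlation of the two residuals. At admissible parameter values, $\operatorname{cov}(X)=(I-B)^{-1}\Omega(I-B)^{-\mathsf T}$ is positive definite. So $\rho_{xy.\mathbf Z}$ is defined, and it is zero exactly when $\sigma_{xy.\mathbf Z}$ is.
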